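# Rao-Blackwellization of the Metropolis Algorithm by Replay

Claude

*Autonomous unpublished manuscript*

**Abstract**

We improve the Metropolis–Hastings average by running the algorithm repeatedly on its own stored proposals. For every sample size $n$ and every budget of additional target evaluations, the new estimator is a conditional expectation of the usual one, so its risk is no larger under any convex loss. Suppose that the chain, on $\mathbb R^d$ with $d$ fixed, is stationary and ergodic, that the asymptotic variance is finite, and that the proposal density is almost everywhere continuous. Then $o(n)$ additional evaluations reduce the variance to $o(1/n)$, with no smoothness of the target or the integrand. For pseudo-marginal chains, the asymptotic variance becomes that of a stratified Importance Sampling estimator, and equals the Cramér–Rao bound for unbiased post-processing. We then consider a cube, a target bounded above and below, and a smooth positive proposal. There, any budget of larger order than $\sqrt n$ gives variance $o(1/n)$, while for some integrands no Rao-Blackwellization with budget $O(\sqrt n)$ does. If in addition $d\ge2$, the proposal is Lipschitz in the current state, and the target and integrand are Hölder, a budget $\varepsilon n$ gives the minimax rate of randomized integration up to a logarithmic factor.

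*Keywords:* Metropolis, convex losses, ancillary statistics, Importance Sampling, pseudo-marginal algorithm, Cramér–Rao bound, minimax rate.

## 1. Introduction.

The Rao-Blackwell Theorem gives a very strong guarantee: a conditional expectation is at least as good as the original estimator, at every sample size and under every convex loss. Casella and Robert (1994) obtained this guarantee for the Metropolis algorithm by conditioning on the sequence of proposals. In their experiments with dependent proposals, the mean squared error fell by at most about a quarter, whereas Importance Sampling on the same proposals lowered it by more than 90%. They asked for a theoretical comparison, and for a decision-theoretic treatment leading to uniform improvements. The underlying question is how much can be gained over the Metropolis average without giving up the guarantee.

Later work has mostly provided either a guarantee or a large gain (see Robert and Roberts, 2021). Douc and Robert (2011) partly integrate out the holding times, which leaves the fluctuations of the accepted chain in place. Atchadé and Perron (2005) and Jacob, Robert and Smith (2011) average over reorderings of the proposals, which must then be independent. Importance Sampling versions (Tan, 2006; Rudolf and Sprungk, 2020; Schuster and Klebanov, 2021) can be much more accurate than the Metropolis average, but have no general domination property. Even waste recycling can increase the variance (Delmas and Jourdain, 2009). Rates faster than $n^{-1/2}$ are available under smoothness conditions (Philippe and Robert, 2001; Oates, Girolami and Chopin, 2017; Azaïs, Delyon and Portier, 2018), again without domination.

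We show that the guarantee is compatible with an unbounded gain. The acceptance variables are not the only ancillary ones. The variables that decide in which region each proposal falls can be integrated out as well. To do so, we file the proposals in lists by region and run the algorithm again, taking each proposal from the appropriate list. Every replay is an exact Metropolis chain, and for large $n$ it needs few new evaluations. Throughout, cost means the number of evaluations of the target, and limits are taken in fixed dimension.

The closest earlier construction is that of Jacob, Robert and Smith (2011), who rerun an independent Metropolis algorithm on permuted proposals. Representing a discrete chain by lists of independent variables is classical (Billingsley, 1961), and the soft local times of Popov and Teixeira (2015) are a continuous analogue. Mandel *et al.* (2016) replay logged data from queues in reinforcement learning. The gain from stratifying over small cubes goes back to Haber (1966).

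Section 2 defines the estimator and proves domination. Section 3 finds its asymptotic variance. Section 4 shows that this variance is the smallest possible and compares it with Importance Sampling. Section 5 determines the rate and the necessary budget in a smooth setting, and Section 6 discusses the scope of the results.

## 2. Replaying a Metropolis Sample.

States are pairs $y=(x,w)$, where $x\in\mathbb R^d$ and $w$ lies in a standard Borel space $\mathcal W$ carrying a probability $\nu$. We write $dy=dx\,\nu(dw)$. The target is a density $f(y)$, known up to a constant, and we estimate $\tau=\int fh\,dy$. Put $\bar h=h-\tau$.

From $Z_{t-1}=z$, the algorithm proposes $Y_t=(X_t,W_t)$, with $X_t\sim g(x|z)$ and, independently, $W_t\sim\nu$. We also write $g(y|z)$ for $g(x|z)$. The proposal is accepted with probability $\rho(Z_{t-1},Y_t)$, where
$$\rho(z,y)=\frac{f(y)g(z|y)}{f(z)g(y|z)}\wedge1 .$$
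The usual estimator is
$$\hat\tau_1=\frac1n\sum_{t=1}^nh(Z_t).$$

When $\mathcal W$ is a single point, this is the ordinary Metropolis–Hastings algorithm, and we speak of *exact evaluations*. When $w$ is the random input of a simulator and $f(x,w)$ is a noisy estimate of a posterior density, it is the pseudo-marginal algorithm (Andrieu and Roberts, 2009). An *evaluation* computes $f$ and $h$ at a new point $y$, together with anything needed to specify $g(\cdot|y)$.

Write the proposal density as a countable mixture,
$$g(x|z)=p_0(z)q_0(x|z)+\sum_{j\ge1}p_j(z)q_j(x),\tag{2.1}$$
in which the densities $q_j$, $j\geq1$, do not depend on $z$.

**Example 2.1** Partition $\mathbb R^d$ into cubes $A_j$ of side $\delta$. Let $g_\delta(x|z)$ be the essential infimum of $g(\cdot|z)$ over the cube containing $x$. The *cube mixture* has $q_j$ uniform on $A_j$, $p_j(z)=\int_{A_j}g_\delta(x|z)\,dx$, and $p_0q_0=g-g_\delta$. To simulate the label $j$, draw $x\sim g(\cdot|z)$ and return the index of its cube with probability $g_\delta(x|z)/g(x|z)$. Otherwise return $0$, in which case $x$ is a draw from $q_0$. For a spherical normal or Student random walk, the infimum is attained at the vertex farthest from the current point.

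For each $j\ge1$, let $L_{j1},L_{j2},\ldots$ be a *list* of variables with law $q_j\otimes\nu$. All entries are independent of one another and of $Z_0$. A *run* starts at $Z_0$, with all entries unread, and performs the following steps for $t=1,\ldots,n$.

1. Choose $J_t=j$ with probability $p_j(Z_{t-1})$.
2. If $J_t\ge1$, let $Y_t$ be the first entry of list $J_t$ that this run has not yet read. If $J_t=0$, draw $Y_t\sim q_0(\cdot|Z_{t-1})\otimes\nu$.
3. Set $Z_t=Y_t$ with probability $\rho(Z_{t-1},Y_t)$, and $Z_t=Z_{t-1}$ otherwise.

Let $\mathcal F_t$ be the history of the first $t$ steps of the run. It does not contain the unread entries.

**Lemma 2.1** *The sequence $(Y_t,Z_t)$ of a run has the law of the Metropolis algorithm started at $Z_0$.*

*Proof.* The history depends on the lists only through the entries already read, and the next entry is selected without looking at its value. By induction, the unread entries are independent given $\mathcal F_{t-1}$ and $J_t$, with their original laws. By (2.1), $Y_t$ then has conditional density $g(\cdot|Z_{t-1})$ given $\mathcal F_{t-1}$. ∎

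Now perform several runs with the same $Z_0$ and the same lists, drawing all other random variables afresh. These runs are i.i.d. given $\mathcal L=\sigma(Z_0,(L_{ji}))$. An entry is generated and evaluated only when some run first asks for it. An existing Metropolis sample can serve as the first run: draw $J_t$ from its conditional law given $(Z_{t-1},X_t)$, and file $Y_t$ accordingly.

Let $N_j^{(i)}$ be the number of times run $i$ uses label $j$. The first $k$ runs require
$$C_k=\sum_{i\le k}N_0^{(i)}+\sum_{j\ge1}\max_{i\le k}N_j^{(i)}\tag{2.2}$$
evaluations, and $C_1=n$. Given a *budget* $b\geq0$ and a maximal number of runs $K$, define
$$\kappa=\max\{k\le K:\ C_k\le n+b\},\qquad \hat\tau_2=\frac1\kappa\sum_{i=1}^{\kappa}\hat\tau_1^{(i)},$$
where $\hat\tau_1^{(i)}$ is the average along run $i$. A run that would exceed the budget is abandoned, so at most $n+b$ evaluations and $Kn$ steps are made. The weights that $\hat\tau_2$ gives to the evaluated points are nonnegative, sum to one, and do not depend on $h$.

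Symbols without a superscript refer to the first run. Put
$$\tilde\tau=\mathbb E[\hat\tau_1|\mathcal L],\qquad \Delta=\hat\tau_1-\tilde\tau .$$

**Proposition 2.2** *For any law of $Z_0$, any mixture (2.1), and any $n$, $b$ and $K$, provided $\hat\tau_1$ is integrable,*
$$\hat\tau_2=\mathbb E[\hat\tau_1\mid\kappa\text{ and the unordered collection of the first }\kappa\text{ runs}].$$
*Hence $\hat\tau_2$ has the same mean as $\hat\tau_1$ and no larger risk under any convex loss. Moreover, for $k\le K$,*
$$\mathbb E(\hat\tau_2-\tilde\tau)^2\le\frac1k\,\mathbb E\Delta^2+\mathbb E[\Delta^2\,\mathbb I_{\kappa<k}].\tag{2.3}$$

*Proof.* The sequence $C_k$ is nondecreasing. So $\{\kappa=c\}$ equals $\{C_c\le n+b<C_{c+1}\}$ if $c<K$, and $\{C_K\le n+b\}$ if $c=K$. By (2.2), this event is invariant under permutations of the first $c$ runs. These runs are therefore exchangeable given $\mathcal L$ and $\kappa=c$, which proves the identity. Domination follows from Jensen's inequality.

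An average of $c$ terms is also the average of its subaverages of any smaller size. By exchangeability and Jensen's inequality, $\mathbb E[(\hat\tau_2-\tilde\tau)^2\mathbb I_{\kappa=c}]$ cannot decrease if $\hat\tau_2$ is replaced by the mean of the first $k$ runs when $c\ge k$, or by $\hat\tau_1$ when $c<k$. Summing over $c$, and using the independence of the runs given $\mathcal L$, gives (2.3). ∎

From now on $Z_0\sim f$, so that both estimators are unbiased. Let
$$\bar p_j=\mathbb E\,p_j(Z_0),\qquad e_n=\mathbb EN_0+\sum_{j\ge1}\mathbb E|N_j-n\bar p_j| .$$
Since $\max_iN_j^{(i)}\le n\bar p_j+\sum_i|N_j^{(i)}-n\bar p_j|$, the nonnegative variable $C_k-n$ has mean at most $ke_n$. Therefore
$$P(\kappa<k)\le ke_n/b\qquad(k\le K).\tag{2.4}$$

## 3. The Asymptotic Variance in the General Case.

We make the following assumption.

**(A)** The stationary chain $(Z_t)$ is ergodic, $h\in L^2(f)$, and $\sigma^2=\lim n\,\mathrm{var}(\hat\tau_1)$ is finite. For each $z$, $g(\cdot|z)$ is continuous almost everywhere.

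Let $\bar g(x)=\int f(z)g(x|z)\,dz$ be the marginal density of the proposals. Define
$$\eta(x,w)=\frac{f(x,w)\bar h(x,w)}{\bar g(x)},\qquad\varphi(x,w)=\eta(x,w)-\int\eta(x,w')\,\nu(dw'),\qquad V=\int\bar g\,\varphi^2\,dy,$$
with $\eta=0$ where $\bar g=0$. Thus $V$ is the variance of Importance Sampling from $\bar g$ after perfect stratification in $x$. It contains no autocorrelation term, and it is zero for exact evaluations.

**Theorem 3.1** *Assume (A), and use the cube mixture with $\delta_n\to0$ and $n\delta_n^d\to\infty$. Then $e_n=o(n)$. If $K_n\to\infty$ and $e_n=o(b_n)$, then*
$$n\,\mathbb E\Big(\hat\tau_2-\tau-\frac1n\sum_{t=1}^n\varphi(Y_t)\Big)^2\longrightarrow0 .\tag{3.1}$$
*Consequently $n\,\mathrm{var}(\hat\tau_2)\to V$, and $\sqrt n(\hat\tau_2-\tau)$ converges in law to $\mathcal N(0,V)$. For exact evaluations, $\mathrm{var}(\hat\tau_2)=o(1/n)$.*

The budget $b_n=\lfloor\varepsilon n\rfloor$ qualifies for every $\varepsilon>0$, and requires no knowledge of $f$. The budget $\lceil\sqrt{ne_n}\,\rceil$ also qualifies, and is $o(n)$.

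The proof uses three lemmas. The first is the martingale approximation of Kipnis and Varadhan (1986), followed by the identity that makes Importance Sampling appear.

**Lemma 3.2** *There is an antisymmetric function $D$ such that $D_t=D(Z_{t-1},Z_t)$ is square integrable and*
$$\mathbb E[D_1|Z_0]=-\bar h(Z_0),\qquad\mathbb E\Big(\sum_{t\le n}D_t\Big)^2=o(n).$$
*The function $\psi(z,y)=\rho(z,y)D(z,y)$ satisfies*
$$\mathbb E[D_1|Z_0,Y_1]=\psi(Z_0,Y_1),\qquad\mathbb E[\psi(Z_0,Y_1)|Y_1]=\eta(Y_1).\tag{3.2}$$
*In particular, $V<\infty$.*

*Proof.* Let $P$ be the transition operator and $\mu$ the spectral measure of $\bar h$. Finiteness of $\sigma^2$ means that $\int(1-a)^{-1}\mu(da)<\infty$. Put $F_\lambda=(1+\lambda-P)^{-1}\bar h$. For any $F\in L^2(f)$,
$$\mathbb E\{F(Z_n)-F(Z_0)\}^2=2\langle F,(1-P^n)F\rangle .$$
By dominated convergence, $F_\lambda(Z_1)-F_\lambda(Z_0)$ converges in $L^2$ as $\lambda\downarrow0$. Let $D$ be an antisymmetric version of the limit. Its conditional mean is $\lim(P-1)F_\lambda=-\bar h$, and
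$$\mathbb E\Big(\sum_{t\le n}D_t\Big)^2=2\int\frac{1-a^n}{(1-a)^2}\,\mu(da)=o(n),$$
again by dominated convergence.

The first identity in (3.2) holds because $D(z,z)=0$. For the second, detailed balance and antisymmetry give, for almost every $y$,
$$\int f(z)g(y|z)\rho(z,y)D(z,y)\,dz=-f(y)\int g(z|y)\rho(y,z)D(y,z)\,dz=f(y)\bar h(y).$$
This also shows that $f\bar h=\bar g\eta$ almost everywhere. ∎

Two facts will be used below. First, $g_\delta\le g$ almost everywhere and $g_\delta\to g$ at continuity points. With the integrability of $g(\cdot|z)$, this gives
$$\bar p_0\to0,\qquad\mathbb E\sup_{j\ge1}p_j(Z_0)\to0\qquad(\delta\to0).\tag{3.3}$$
Second, for bounded $a$,
$$\int\mathbb E\Big|\frac1\ell\sum_{t<\ell}g(x|Z_t)a(Z_t,x)-\mathbb E[g(x|Z_0)a(Z_0,x)]\Big|\,dx\to0\qquad(\ell\to\infty).\tag{3.4}$$
Indeed, the integrand tends to zero by the $L^1$ ergodic theorem, and is bounded by $2\|a\|_\infty\bar g(x)$.

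**Lemma 3.3** *Under the conditions on $\delta_n$ in Theorem 3.1, $e_n=o(n)$.*

*Proof.* By (3.3), $\mathbb EN_0=n\bar p_0=o(n)$. The martingale $N_j-\sum_tp_j(Z_{t-1})$ has variance at most $n\bar p_j$, and its absolute mean is at most $\min(\sqrt{n\bar p_j},2n\bar p_j)$. By the Cauchy–Schwarz inequality, the cubes meeting $\{|x|\le R\}$ contribute $O(\sqrt{n\delta^{-d}})=o(n)$ in total. The other cubes contribute at most $2n\int_{|x|>R}\bar g$, and $R$ is arbitrary. Finally,
$$\sum_{j\ge1}\mathbb E\Big|\sum_{t\le n}p_j(Z_{t-1})-n\bar p_j\Big|\le\int\mathbb E\Big|\sum_{t\le n}g(x|Z_{t-1})-n\bar g(x)\Big|\,dx+2n\bar p_0,$$
which is $o(n)$ by (3.3) and (3.4). ∎

Let $T_{ji}$ be the step at which the first run reads $L_{ji}$, with $T_{ji}=n+1$ if it never does.

**Lemma 3.4** *Suppose that each $B_{ji}$ is a function of $T_{ji}$ and of the history of the first $T_{ji}-1$ steps, and that $\sum|B_{ji}|$ is bounded. If $c$ is bounded and $\int c(x,w)\nu(dw)=0$ for all $x$, then*
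$$\mathbb E\Big(\sum_{j,i}B_{ji}\,c(L_{ji})\Big)^2\le\|c\|_\infty^2\sum_{j,i}\mathbb EB_{ji}^2 .$$

*Proof.* Take distinct indices $u=(j,i)$ and $v=(j',i')$. Changing $L_u$, with all other random inputs fixed, does not affect the run before that entry is read. It therefore leaves $B_uB_v\,c(L_v)\,\mathbb I_{T_v\le T_u}$ unchanged. This variable is thus independent of $c(L_u)$, which has mean zero. On $\{T_u<T_v\}$, exchange the roles of $u$ and $v$. All cross terms vanish. ∎

*Proof of Theorem 3.1.* We write $A_n\approx A_n'$ when $\mathbb E(A_n-A_n')^2=o(n)$. Define
$$\psi_0(z,x)=\int\psi(z,(x,w))\,\nu(dw),\qquad\chi(z,y)=\psi(z,y)-\psi_0(z,x)-\varphi(y).$$
By Lemma 3.2, $n(\hat\tau_1-\tau)\approx\sum_{t\le n}d_t$, where $d_t=D_t+\bar h(Z_{t-1})$. We decompose
$$d_t=\{D_t-\psi(Z_{t-1},Y_t)\}+\{\psi_0(Z_{t-1},X_t)+\bar h(Z_{t-1})\}+\chi(Z_{t-1},Y_t)+\varphi(Y_t).\tag{3.5}$$
Each of the four terms is a stationary martingale difference for $(\mathcal F_t)$, and its law does not depend on $\delta$. We show that conditioning on $\mathcal L$ removes the first three sums and preserves the fourth.

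If $\chi$ or $\varphi$ is replaced by a function with zero mean in $w$, at $L^2$ distance $\epsilon$, then the corresponding sum and its conditional expectation change by at most $\epsilon\sqrt n$ in $L^2$. We may therefore work with dense classes of such functions.

*Step 1: the acceptances.* The acceptance variable at step $t$ is independent of $(\mathcal L,\mathcal F_{t-1},Y_t)$. So the first term has conditional mean zero given $\mathcal L$.

*Step 2: the locations.* Attach to each step a variable $X_t'$, equal to $X_t$ if $J_t=0$, and otherwise drawn afresh from $q_{J_t}$. Include it in $\mathcal F_t$. Then $|X_t-X'_t|\le\delta\sqrt d$, and $X'_t$ has density $g(\cdot|Z_{t-1})$ given *both* $\mathcal F_{t-1}$ and $\mathcal L$. For every square integrable $a(Z_0,X_1)$,
$$\mathbb E\{a(Z_0,X_1)-a(Z_0,X_1')\}^2\to0\qquad(\delta\to0).\tag{3.6}$$
This is clear for finite sums of products $a_1(z)a_2(x)$, with $a_1$ bounded and $a_2$ bounded and Lipschitz. Such sums are dense, and $(Z_0,X_1)$ and $(Z_0,X_1')$ have the same law, which does not depend on $\delta$. This proves (3.6).

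Take $a(z,x)=\psi_0(z,x)+\bar h(z)$, which has mean zero under $g(\cdot|z)$. The variables $a(Z_{t-1},X_t)-a(Z_{t-1},X'_t)$ are martingale differences for $(\mathcal F_t)$. So (3.6) gives $\sum a(Z_{t-1},X_t)\approx\sum a(Z_{t-1},X'_t)$. The last sum has conditional mean zero given $\mathcal L$.

*Step 3: the interaction between state and noise.* By (3.2), $\chi(Z_0,Y_1)$ has conditional mean zero given $Y_1$. It also has conditional mean zero given $(Z_0,X_1)$. Since $W_1$ is independent of $(Z_0,X_1)$, it follows that $\chi$ is an $L^2$ limit of linear combinations of products $a(z,x)c(w)$ with
$$|a|\le1,\qquad|c|\le1,\qquad\mathbb E[a(Z_0,X_1)|X_1]=0,\qquad\int c\,d\nu=0 .$$
(Approximate by sums of bounded products, then center both factors.) It suffices to treat one such product.

By (3.6), we may replace $a(Z_{t-1},X_t)c(W_t)$ by $a(Z_{t-1},X'_t)c(W_t)$. Put
$$v_j(z)=\int_{A_j}g_\delta(x|z)a(z,x)\,dx,$$
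so that $|v_j|\le p_j$. Let $I_{ji}$ be the set of steps $t\le n$ at whose start $L_{ji}$ is the first unread entry of list $j$. Conditioning the $t$th term on $(\mathcal F_{t-1},\mathcal L)$ gives
$$\mathbb E\Big[\sum_ta(Z_{t-1},X'_t)c(W_t)\,\Big|\,\mathcal L\Big]=\mathbb E\Big[\sum_{j,i}B_{ji}\,c(L_{ji})\,\Big|\,\mathcal L\Big],\qquad B_{ji}=\sum_{t\in I_{ji}}v_j(Z_{t-1}).$$
Label $0$ contributes nothing, because its $W_t$ is fresh. Since $\sum|B_{ji}|\le n$, Lemma 3.4 applies, and it remains to prove that $\sum\mathbb EB_{ji}^2=o(n)$. We bound the third and first moments.

For the third moment,
$$\sum_{j,i}|B_{ji}|^3\le6\sum_j\sum_{t_1\le t_2\le t_3}p_j(Z_{t_1-1})\,p_j(Z_{t_2-1})\,p_j(Z_{t_3-1})\,\mathbb I\{J_t\ne j\text{ for }t_1\le t<t_3\}.$$
For any $s$, the conditional mean of $\sum_{s\le s'\le n}p_j(Z_{s'-1})\,\mathbb I\{J_t\ne j\text{ for }s\le t<s'\}$ given $\mathcal F_{s-1}$ is the probability that list $j$ is read during steps $s,\ldots,n$. It is therefore at most one. Apply this to the sum over $t_3$, then to the sum over $t_2$. We obtain $\sum\mathbb E|B_{ji}|^3\le6n$.

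For the first moment, cut time into blocks of $\ell$ steps. If list $j$ is not read during a block, that block lies within a single $I_{ji}$. At most $\ell$ lists are read during a block. Hence
$$\frac1n\sum_{j,i}\mathbb E|B_{ji}|\le\sum_j\mathbb E\Big|\frac1\ell\sum_{t<\ell}v_j(Z_t)\Big|+\ell\,\mathbb E\sup_{j\geq1}p_j(Z_0)+\frac\ell n .$$
The first term on the right is at most
$$\bar p_0+\int\mathbb E\Big|\frac1\ell\sum_{t<\ell}g(x|Z_t)a(Z_t,x)\Big|\,dx,$$
and $\mathbb E[g(x|Z_0)a(Z_0,x)]=0$ for almost every $x$. Let $n\to\infty$, and then $\ell\to\infty$. By (3.3) and (3.4), $\sum\mathbb E|B_{ji}|=o(n)$. The Cauchy–Schwarz inequality now gives
$$\sum\mathbb EB_{ji}^2\le\Big(6n\sum\mathbb E|B_{ji}|\Big)^{1/2}=o(n).$$

*Step 4: the noise.* Replace $\varphi$ by a bounded function $c(y)$ with zero mean in $w$. Let $n_j$ be an integer nearest to $n\bar p_j$, and let $M=\sum_{j\ge1}\sum_{i\le n_j}c(L_{ji})$, which is $\mathcal L$-measurable. Then
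$$\sum_tc(Y_t)-M=\sum_tc(Y_t)\mathbb I_{J_t=0}+\sum_{j,i}(\mathbb I_{T_{ji}\le n}-\mathbb I_{i\le n_j})\,c(L_{ji}).$$
The first sum on the right is a martingale with variance at most $\|c\|^2_\infty\mathbb EN_0$. By Lemma 3.4, the second has second moment at most
$$\|c\|_\infty^2\sum_j\mathbb E|N_j-n_j|\le2\|c\|^2_\infty e_n .$$
So $\sum c(Y_t)\approx M$ by Lemma 3.3, and therefore $\mathbb E[\sum c(Y_t)|\mathcal L]\approx\sum c(Y_t)$.

*Step 5: the finite budget.* Steps 1–4 show that $n(\tilde\tau-\tau)\approx\sum\varphi(Y_t)$. Hence $n\Delta\approx\sum\{d_t-\varphi(Y_t)\}$. The latter is a sum of stationary ergodic martingale differences, so it obeys the central limit theorem with convergence of second moments. Thus $(n\Delta^2)$ is uniformly integrable.

For fixed $k$, (2.4) gives $P(\kappa<k)\to0$. By (2.3),
$$\limsup_n\,n\,\mathbb E(\hat\tau_2-\tilde\tau)^2\le\sigma^2/k .$$
As $k$ is arbitrary, (3.1) follows. The other assertions hold because $\varphi(Y_t)$ is a stationary ergodic martingale difference with variance $V$. ∎

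**Example 3.1** Consider a pseudo-marginal algorithm satisfying (A), with posterior density $\pi(x)$, a likelihood estimate of relative variance $v(x)$, and $h=h(x)$. Then
$$V=\int\frac{\pi(x)^2}{\bar g(x)}\,\bar h(x)^2\,v(x)\,dx .$$
Take $\pi=\mathcal N(0,I_d)$, constant $v$, $h(x)=x_1$, and a normal random walk with covariance $(l^2/d)I_d$. Then $\pi/\bar g\le(1+l^2/d)^{d/2}$, so $V\le e^{l^2/2}v$ in every dimension. In contrast, $\int(1-a)\mu(da)\le l^2/(2d)$, so Jensen's inequality gives
$$\sigma^2=2\int(1-a)^{-1}\mu(da)-1\ge4d/l^2-1 .$$

## 4. Comparison with Importance Sampling and Other Unbiased Estimators.

For noisy evaluations, $V$ is usually positive. To show that it cannot be lowered, we treat the law of the simulator as unknown, in the spirit of Kong *et al.* (2003).

Let $\mathcal S$ be the class of bounded functions $s(x,w)$ with $\int s(x,w)\nu(dw)=0$ for all $x$. For $s\in\mathcal S$ and small $|\theta|$, suppose that the simulator, when called at $x$, produces $w$ with law $\{1+\theta s(x,w)\}\nu(dw)$. With the acceptance function $\rho$ unchanged, the chain is then reversible for $f_\theta\propto f(1+\theta s)$. Take $Z_0\sim f_\theta$, and let $\tau_\theta=\int f_\theta h\,dy$.

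A *post-processing with budget $b$* is any estimator computed from the Metropolis run, from auxiliary randomization, and from at most $b$ further calls to the simulator at adaptively chosen values of $x$. We call it *unbiased* if its mean is $\tau_\theta$ for every $s\in\mathcal S$ and all sufficiently small $|\theta|$.

This class contains $\hat\tau_1$. It contains the Casella–Robert estimator $\mathbb E[\hat\tau_1|Z_0,Y_1,\ldots,Y_n]$, whose form does not depend on $\theta$. It also contains $\hat\tau_2$, because Lemma 2.1 and Proposition 2.2 hold unchanged when the law of $w$ depends on $x$.

**Proposition 4.1** *Under (A), every sequence $T_n$ of unbiased post-processings with budgets $b_n=o(n)$ satisfies $\liminf n\,\mathrm{var}(T_n)\ge V$ at $\theta=0$. The bound is attained by $\hat\tau_2$.*

*Proof.* Let $Y_1,\ldots,Y_N$, with $N\le n+b_n$, be all the evaluated points. The likelihood ratio with respect to $\theta=0$ is
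$$\frac{1+\theta s(Z_0)}{1+\theta\int fs}\ \prod_{i\le N}\{1+\theta s(Y_i)\}.$$
Its derivative is bounded near $\theta=0$, so we may differentiate under the expectation. The score is $S=s(Z_0)-\int fs+\sum_{i\le N}s(Y_i)$. Its terms are martingale differences, whence
$$\mathbb ES^2\le n\int\bar gs^2+(b_n+1)\|s\|_\infty^2 .$$
Unbiasedness gives $\mathrm{cov}(T_n,S)=\int f\bar hs=\int\bar g\varphi s$. By the Cauchy–Schwarz inequality,
$$\liminf n\,\mathrm{var}(T_n)\ge\Big(\int\bar g\varphi s\Big)^2\Big/\int\bar gs^2 .$$
If $V>0$, let $s$ tend to $\varphi$ in $L^2(\bar g)$. If $V=0$, the bound is trivial. Attainment is Theorem 3.1. ∎

Now suppose that $g(y|z)>0$ whenever $f(y)>0$, and define
$$\hat\tau_3=\tau+\frac1n\sum_{t=1}^n\frac{f(Y_t)}{g(Y_t|Z_{t-1})}\,\bar h(Y_t),\qquad\hat\tau_4=\mathbb E[\hat\tau_3|Z_0,Y_1,\ldots,Y_n].$$
Apart from the initial term, these are the ordinary and Rao-Blackwellized Importance Sampling estimators of Casella and Robert, applied to the centered integrand. The first is also the linearization of the self-normalized estimator.

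**Proposition 4.2** *Under (A) and this support condition, $\mathrm{var}(\hat\tau_3)\ge\mathrm{var}(\hat\tau_4)\ge V/n$ for every $n$.*

*Proof.* The first inequality is the Rao-Blackwell Theorem. For $s\in\mathcal S$, let $S=\sum_{t\le n}s(Y_t)$, which has variance $n\int\bar gs^2$. The terms of $S$ and of $\hat\tau_3-\tau$ are martingale differences, and $S$ is a bounded function of the proposals. Therefore
$$\mathbb E[(\hat\tau_4-\tau)S]=\mathbb E[(\hat\tau_3-\tau)S]=\int f\bar hs .$$
Conclude as in the previous proof. ∎

Thus a Rao-Blackwellization of the Metropolis average is asymptotically at least as accurate as either Importance Sampling estimator.

## 5. Rates and Budgets in the Smooth Case.

In this section evaluations are exact, and we assume the following.

**(B)** The state space is $[0,1]^d$. The densities $f$ and $g$ are bounded above and away from zero. For some integer $r>\max(d,2)$, $g(\cdot|z)$ has continuous derivatives up to order $r$, bounded uniformly in $z$.

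Normal and Cauchy random walks truncated to the cube satisfy the conditions on $g$. The letters $C$ and $c$ denote positive constants that do not depend on $n$ or on the size of the cubes. Smoothness allows a mixture with no residual component.

**Lemma 5.1** *Under (B), for every sufficiently large $m$, there is a mixture (2.1) with $p_0=0$ whose labels are arranged in levels $l\ge m$. Level $l$ has $r^d2^{ld}$ labels, and each of its densities is supported by a cube of side $2^{-l}$. Uniformly in $z$,*
$$p_j(z)\le C2^{-md}\ \text{ at level }m,\qquad p_j(z)\le C2^{-l(d+r)}\ \text{ at level }l>m .$$

*Proof.* On any cube, the $r^d$ tensor-product Bernstein polynomials of degree $r-1$ are nonnegative and sum to one. By equivalence of norms, there is $\epsilon_0>0$ such that every polynomial of degree less than $r$, within relative distance $\epsilon_0$ of a positive constant on the cube, has nonnegative Bernstein coefficients. By scaling, $\epsilon_0$ does not depend on the cube.

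On each dyadic cube of side $2^{-l}$, let $G_l$ be the Taylor polynomial of $g(\cdot|z)$ of degree $r-1$ about the center. Then $|g-G_l|\le B2^{-lr}$ for some constant $B>0$. Put $B'=4B/\epsilon_0$ and $g_l=G_l-B'2^{-lr}$. Then
$$g=g_m+\sum_{l\ge m}(g_{l+1}-g_l).$$

On each cube of level $l+1$, the polynomial $g_{l+1}-g_l$ is within $2B2^{-lr}$ of the constant $B'(1-2^{-r})2^{-lr}$, hence within relative distance $\epsilon_0$. On each cube of level $m$, $g_m$ is within $C2^{-m}$ of the value of $g$ at the center. Since $g$ is bounded below, this too is within relative distance $\epsilon_0$ for large $m$.

Expand all these pieces in Bernstein polynomials, normalized to be densities. Each weight is at most the integral of its piece over its cube, which gives the stated bounds. ∎

We use this mixture for the rest of the section, with $\delta=2^{-m}$. Under (B), $P(z,dy)\ge\gamma f(y)\,dy$ for some $\gamma>0$. Hence, for any function $a$, the series $H=\sum_{t\ge0}P^t(a-\int fa)$ solves the Poisson equation $H-PH=a-\int fa$, and
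$$\|H\|_\infty\le C\|a\|_\infty,\qquad\|H\|_{L^2(f)}\le C\|a\|_{L^2(f)} .\tag{5.1}$$
In particular, (A) holds for every $h\in L^2(f)$.

Let $E_t$ be the event $\{J_t=j\}$ or the event $\{Y_t\in A\}$. Write $p(Z_{t-1})$ for its conditional probability given $\mathcal F_{t-1}$, $\bar p$ for its probability, and $p^*$ for an upper bound on $p$. With $H$ solving the Poisson equation for $p$,
$$\sum_{t\le n}\mathbb I_{E_t}-n\bar p=\sum_{t\le n}\xi_t+O(p^*),\qquad\xi_t=\mathbb I_{E_t}-p(Z_{t-1})+H(Z_t)-PH(Z_{t-1}).\tag{5.2}$$
The $\xi_t$ are martingale differences of the form $\mathbb I_{E_t}+O(p^*)$. They are therefore bounded, with conditional variance at most $Cp^*$.

**Theorem 5.2** *Assume (B). Suppose that $f$ and $h$ are Hölder of order $\alpha\in(0,1]$, and that $g(y|z)$ is Lipschitz in $z$, uniformly in $y$. Take $K=n$, $b=\lfloor\varepsilon n\rfloor$ with $\varepsilon>0$, and $\delta^d\asymp(\log n)^2/n$. Then, for large $n$,*
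$$\mathrm{var}(\hat\tau_2)\le C\big\{n^{-1-2\alpha/d}(\log n)^{4\alpha/d}+n^{-2}\big\},$$
*uniformly over $h$ in the unit Hölder ball.*

For uniform $f$, every randomized method using $O(n)$ evaluations has worst-case mean squared error at least $cn^{-1-2\alpha/d}$ over this ball (Bakhvalov, 1959). So, when $d\ge2\alpha$, the requirement of dominating the Metropolis average costs at most a logarithmic factor in the minimax rate.

*Proof.* Let $F$ solve the Poisson equation for $h$, and put
$$a(z,y)=g(y|z)\rho(z,y)=\min\{g(y|z),\ g(z|y)f(y)/f(z)\}.$$
This function is bounded below, and is $\alpha$-Hölder in $z$ uniformly in $y$. The Poisson equation reads
$$F(z)\int a(z,y)\,dy=\bar h(z)+\int a(z,y)F(y)\,dy .$$
Since $F$ is bounded, it is $\alpha$-Hölder. Therefore $\psi(z,y)=\rho(z,y)\{F(y)-F(z)\}$ is $\alpha$-Hölder in $y$, uniformly in $z$.

We have $n(\hat\tau_1-\tau)=\sum d_t+O(1)$, with $d_t=F(Z_t)-PF(Z_{t-1})$. As in Steps 1 and 2 of the proof of Theorem 3.1,
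$$\mathbb E\Big[\sum_td_t\,\Big|\,\mathcal L\Big]=\mathbb E\Big[\sum_t\{\psi(Z_{t-1},X_t)-\psi(Z_{t-1},X_t')\}\,\Big|\,\mathcal L\Big].$$
The summands on the right are martingale differences of size $O(\delta^\alpha)$. Hence $\mathrm{var}(\tilde\tau)\le C(\delta^{2\alpha}/n+n^{-2})$.

Take $k=\min(n,\lceil\delta^{-2}\rceil)$ in (2.3). Since $\mathbb E\Delta^2\le C/n$ and $|\Delta|\le C$, it remains to show that $P(\kappa<k)\le n^{-2}$ for large $n$.

At each step of each run, a label of level greater than $m$ has conditional probability at most $C\delta^r$. The total number of uses of such labels in $k$ runs is therefore dominated by a binomial variable with mean $Ckn\delta^r$. This mean is $o(n)$ because $r>2$. So the number exceeds $\varepsilon n/3$ with probability at most $e^{-cn}$.

There are $r^d\delta^{-d}$ labels at level $m$. Freedman's (1975) inequality states that a martingale with increments bounded by $C$ and total conditional variance at most $v$ exceeds $u$ with probability at most $\exp\{-u^2/(2v+2Cu)\}$. Apply it to (5.2), with $p^*=C\delta^d$. For each such label and each run,
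$$P\Big(N_j^{(i)}>n\bar p_j+\frac{\varepsilon n\delta^d}{3r^d}\Big)\le e^{-c(\log n)^2}.$$
There are at most $Cn^2$ pairs $(i,j)$. Outside all these exceptional events, (2.2) gives $C_k\le n+2\varepsilon n/3\le n+b$. Their total probability is less than $n^{-2}$ for large $n$. ∎

The next result shows that additional evaluations are needed, and identifies their order. By a *Rao-Blackwellization with budget $b$* we mean a conditional expectation given any $\sigma$-field, possibly on an enlarged probability space, that determines a set of at most $n+b$ points containing $Y_1,\ldots,Y_n$. The estimator $\hat\tau_2$ is of this form. Conditioning on the proposals, with or without their order, has budget zero.

**Theorem 5.3** *Assume (B).*

*(a) If $b_n/\sqrt n\to\infty$ and $K_n\to\infty$, then $m=m_n$ can be chosen so that $\mathrm{var}(\hat\tau_2)=o(1/n)$ for every $h\in L^2(f)$.*

*(b) Let $h=\mathbb I_A$, where $A$ is a fixed set of sufficiently small positive volume. If $b_n=O(\sqrt n)$, then every sequence of Rao-Blackwellizations of $\hat\tau_1$ with budgets $b_n$ has variance at least $c/n$ for large $n$. The same holds for Rao-Blackwellizations of $\hat\tau_3$.*

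*Proof.* (a) Let $p_j^*$ be the bound in Lemma 5.1. By (5.2), and because $r>d$,
$$e_n\le C\sum_j\sqrt{np_j^*}\le C\sqrt n\,\Big(2^{md/2}+\sum_{l>m}2^{l(d-r)/2}\Big)\le C\sqrt n\,2^{md/2}.$$
Choose $m_n\to\infty$ so slowly that $\sqrt n\,2^{m_nd/2}=o(b_n)$. For exact evaluations $\chi=\varphi=0$ in (3.5), so only Steps 1, 2 and 5 of the proof of Theorem 3.1 are needed. They use the mixture only through $|X_t-X_t'|\le\delta\sqrt d\to0$ and $e_n=o(b_n)$, and therefore apply.

(b) Let
$$T_n=\sqrt n(\hat\tau_1-\tau),\qquad Q_n=\frac1{\sqrt n}\sum_{t\le n}\Big\{\mathbb I_A(Y_t)-\int_A\bar g\Big\}.$$
Up to $O(n^{-1/2})$, these equal $n^{-1/2}\sum d_t$ and $n^{-1/2}\sum\xi_t$, where $d_t=F(Z_t)-PF(Z_{t-1})$ as before, and $\xi_t$ is given by (5.2) with $p^*=C|A|$. Thus $(T_n,Q_n)$ converges in law to a centered normal pair $(T,Q)$ with covariance $\mathbb E[d_1\xi_1]$.

By (5.1), $\mathbb Ed_1^2\le C|A|$. By (3.2),
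$$\mathbb E[d_1\mathbb I_A(Y_1)]=\int_Af\bar h+\mathbb E[\bar h(Z_0)\mathbb I_A(Y_1)]=\tau(1-\tau)+O(|A|^2).$$
Since $\xi_1=\mathbb I_A(Y_1)+O(|A|)$, we obtain $\mathrm{cov}(T,Q)=\tau(1-\tau)+O(|A|^{3/2})$. This is positive for small $|A|$, because $\tau\asymp|A|$. Write $T=aQ+\zeta$, where $a>0$ and $\zeta$ is centered normal, possibly degenerate, and independent of $Q$.

Suppose that $b_n\le\beta\sqrt n$, and that $\mathcal G_n$ determines a set $S_n$ as in the definition. The variable
$$R_n=\frac1{\sqrt n}\Big\{\#(S_n\cap A)-n\int_A\bar g\Big\}$$
is $\mathcal G_n$-measurable. The proposals are almost surely distinct, so $Q_n\le R_n\le Q_n+\beta$. For every $u$, therefore,
$$\big\|\mathbb E[T_n|\mathcal G_n]\big\|_2\ \ge\ \mathbb E[T_n\mathbb I_{R_n>u}]\ \ge\ \mathbb E[T_n\mathbb I_{Q_n>u}]-\mathbb E[T_n^-\mathbb I_{Q_n>u-\beta}].$$
As $T_n$ is bounded in $L^2$, the right side converges to the same expression for $(T,Q)$. That limit is at least
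$$au\,P(Q>u)-\mathbb E[\{a(u-\beta)+\zeta\}^-]\,P(Q>u-\beta).$$
As $u\to\infty$, the ratio $P(Q>u-\beta)/P(Q>u)$ is $e^{O(u)}$, while the expectation is $O(e^{-cu^2})$. So the last display is positive for large $u$, which proves the claim for $\hat\tau_1$.

For $\hat\tau_3$, take $d_t=f(Y_t)\bar h(Y_t)/g(Y_t|Z_{t-1})$. Again $\mathbb Ed_1^2\le C|A|$, and now $\mathbb E[d_1\mathbb I_A(Y_1)]=\tau(1-\tau)$. The rest of the argument is unchanged. ∎

For these integrands, the variance of $\hat\tau_2$ is therefore of smaller order than that of the Casella–Robert estimator and that of $\hat\tau_4$.

## 6. Conclusion.

The modest gains observed for Rao-Blackwellized Metropolis estimators come from the choice of conditioning variables. The proposals record where the chain has spent too much or too little time, so conditioning on them preserves those fluctuations. A vanishing proportion of additional points is enough to average them out. Under (A), what remains at order $1/n$ is only the noise of the evaluations, which no unbiased post-processing with $o(n)$ further evaluations can remove.

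The results have three limitations. First, we count evaluations, so the method is intended for targets that are expensive compared with a proposal and a table lookup. Second, domination holds in every dimension, but our proofs of a large gain require the cubes to be visited repeatedly. This will generally take a sample size exponential in $d$, and the rate in Theorem 5.2 deteriorates with $d$ accordingly. Third, Proposition 4.1 concerns the use of a given Metropolis run. It does not say that $\bar g$ is the best distribution from which to call the simulator.

It remains open whether the logarithm in Theorem 5.2 can be removed, and whether domination is compatible with the minimax rates for smoothness greater than one.
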